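\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mtx}[1]{\bm{\mathsf{#1}}}
\newcommand{\vct}[1]{\bm{\mathsf{#1}}}
\newcommand{\mA}{\mtx{A}}\newcommand{\mB}{\mtx{B}}\newcommand{\mC}{\mtx{C}}
\newcommand{\mD}{\mtx{D}}\newcommand{\mE}{\mtx{E}}\newcommand{\mF}{\mtx{F}}
\newcommand{\mG}{\mtx{G}}\newcommand{\mH}{\mtx{H}}\newcommand{\mI}{\mtx{I}}
\newcommand{\mM}{\mtx{M}}\newcommand{\mN}{\mtx{N}}\newcommand{\mP}{\mtx{P}}
\newcommand{\mQ}{\mtx{Q}}\newcommand{\mR}{\mtx{R}}\newcommand{\mS}{\mtx{S}}
\newcommand{\mU}{\mtx{U}}\newcommand{\mV}{\mtx{V}}\newcommand{\mW}{\mtx{W}}
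\newcommand{\mX}{\mtx{X}}\newcommand{\mY}{\mtx{Y}}\newcommand{\mZ}{\mtx{Z}}
\newcommand{\mPi}{\mtx{\Pi}}
\newcommand{\hA}{\hat{\mtx{A}}}\newcommand{\hM}{\hat{\mtx{M}}}\newcommand{\hW}{\hat{\mtx{W}}}
\newcommand{\ve}{\vct{e}}\newcommand{\vq}{\vct{q}}\newcommand{\vu}{\vct{u}}
\newcommand{\vv}{\vct{v}}\newcommand{\vx}{\vct{x}}\newcommand{\vy}{\vct{y}}
\newcommand{\vz}{\vct{z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}

\title{CUR Decompositions with Nearly Optimal Spectral Error\\ from Two Rounds of Row Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for the CUR decomposition first choose $c$ columns $\mC$ of a matrix $\mA$,
and then choose rows without inspecting the rest of $\mA$. The manuscript determines, up to
logarithmic factors, how many rows this second stage must read to preserve accuracy in the
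spectral norm. Let $\mE=\mA-\mC\mC^{\dagger}\mA$ and $0<\varepsilon\le1$. We describe a
randomized algorithm that is given only $\mC$, reads $\tilde O(c/\varepsilon)$ rows of $\mA$
in two rounds, and with high probability attains
$\|\mA-\mC\mU\mR\|^2\le(1+\varepsilon)\|\mE\|^2+(\varepsilon/c)\|\mE\|_F^2$.
No assumption on $\mA$ is needed. The second round is essential: an algorithm that picks all
its rows at once needs $\Omega(c^2)$ rows in the worst case to come within a constant factor
of this bound. With two further rounds, and $\tilde O(c+k/\varepsilon)$ rows in all, we obtain
a decomposition of rank at most $k$ whose squared Frobenius error is at most $1+\varepsilon$
times the optimal one, plus $O(k)\|\mE\|^2$.
\end{abstract}

\section{Introduction}

A matrix $\mA\in\mathbb{C}^{m\times n}$ with decaying singular values can often be
approximated well using a few of its own columns and rows. The \textit{CUR decomposition}
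\cite{GTZ,DMM} does this through a product
\begin{equation}
\begin{array}{ccccc}
\mA &\approx& \mC & \mU & \mR,\\
m\times n && m\times c & c\times \ell & \ell\times n
\end{array}
\end{equation}
in which $\mC$ holds $c$ columns and $\mR$ holds $\ell$ rows of $\mA$. The columns by
themselves define an \textit{interpolative decomposition (ID)},
\begin{equation}\label{eq:ID}
\begin{array}{cccccc}
\mA &=& \mC & (\mC^{\dagger}\mA) &+& \mE,\\
m\times n && m\times c & c\times n && m\times n
\end{array}
\end{equation}
and no choice of $\mU$ and $\mR$ can give an error below $\|\mE\|$, in the spectral norm
$\|\cdot\|$.

The CUR-ID algorithm of Voronin and Martinsson \cite{VM} rests on the observation that the
rows can be chosen by looking at $\mC$ alone. With $\ell=c$, they prove
\begin{equation}\label{eq:VM}
\|\mA-\mC\mU\mR\|\le(2+\|\mtx{T}\|)\,\|\mE\|,
\end{equation}
where $\mtx{T}$ holds the coefficients in a row ID of $\mC$. The guaranteed bound on
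$\|\mtx{T}\|$ is of order $\sqrt{c(m-c)}$, although the errors they observe are far smaller.
Choosing rows from $\mC$ is now common practice \cite{PN,LPP}, since it costs little and
applies when the entries of $\mA$ are expensive to evaluate. It raises a basic question.
\textit{Given $\mC$ and nothing else, how many rows of $\mA$ must be read to obtain a spectral
error close to $\|\mE\|$?}

In the Frobenius norm the answer is known. Leverage score sampling \cite{DMM} and its
refinements \cite{CP} come within a factor $1+\varepsilon$ of $\|\mE\|_F^2$ using about
$c/\varepsilon$ rows, all chosen at once; see also \cite{CK} for the case $\ell=c$. The
spectral norm is harder. Deterministic bounds with oversampling \cite{PN} contain a factor
that is at least $\sqrt{m/\ell}$ when the leverage scores are uniform. Cohen, Nelson and
Woodruff \cite{CNW} obtain bounds free of $m$ and $n$, but they either mix all rows of $\mA$
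by a random projection, or select rows using $\mE$, which is unknown to us. Bakshi, Chepurko
and Woodruff \cite{BCW} state such a bound for plain leverage score sampling. We show that it
cannot hold for arbitrary matrices, cf.~Remark \ref{rem:BCW}.

In this manuscript, we answer the question up to logarithmic factors. Call a set of rows that
is chosen before any of them is read a \textit{round}. Let $0<\varepsilon\le1$, and let
$\tilde O$ hide factors that are logarithmic in its argument and in the inverse of the failure
probability. For arbitrary $\mA$ and $\mC$, we prove in Theorem \ref{thm:main} that
\textit{two} rounds with $\tilde O(c/\varepsilon)$ rows give, with high probability,
\begin{equation}\label{eq:intro1}
\|\mA-\mC\mU\mR\|^2\le(1+\varepsilon)\|\mE\|^2+\frac{\varepsilon}{c}\,\|\mE\|_F^2 .
\end{equation}
This is the bound that \cite{CNW} obtains from a Gaussian projection of the entire matrix.
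When $\|\mE\|_F^2\le c\|\mE\|^2$, it replaces the factor in (\ref{eq:VM}) by $1+\varepsilon$,
at the price of additional rows. The rate at which the last term decays with the number of
rows is optimal up to logarithms, for any number of rounds (Theorem \ref{thm:any}). In
contrast, \textit{one} round needs $\Omega(c^2)$ rows to come within a constant factor of
$\|\mE\|^2+\|\mE\|_F^2/c$, whatever is done with the rows afterwards (Theorem \ref{thm:one}).

Voronin and Martinsson also test whether CUR-ID comes within a small factor of the truncated
SVD $\mA_k$ in the Frobenius norm, and find that it does not always do so. Theorem
\ref{thm:rank} shows that four rounds with $\tilde O(c+k/\varepsilon)$ rows give, with high
probability, a matrix $\mU$ of rank at most $k$ for which
\begin{equation}\label{eq:intro2}
\|\mA-\mC\mU\mR\|_F^2\le(1+\varepsilon)\|\mA-\mA_k\|_F^2+500\,k\,\|\mE\|^2 .
\end{equation}
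For real $\mA$, a suitable choice of $O(k/\varepsilon)$ columns makes the last term
$O(\varepsilon)\|\mA-\mA_k\|_F^2$. This matches, up to logarithms, the optimal sizes of
Boutsidis and Woodruff \cite{BW}, whose algorithm uses all of $\mA$ to find the rows and the
matrix $\mU$. For a general $\mC$ of this quality, one round needs
$\Omega(k/\varepsilon^2)$ rows.

\section{Preliminaries}

We write $\mA(I,J)$ for the submatrix with rows $I$ and columns $J$, and $\sigma_j(\mA)$ for
the singular values in decreasing order, padded with zeros. The best approximation of rank at
most $k$ is $\mA_k$, and $\tau_k=\|\mA-\mA_k\|_F^2$. The rows of matrices $\mX,\mY,\mQ,\mE$
are $\vx_i^*,\vy_i^*,\vq_i^*,\ve_i^*$. A \textit{median} of a list is a number such that at
least half of the list is no larger, and at least half is no smaller. Arithmetic is exact.

\subsection{CUR decompositions from weighted rows}

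After discarding dependent columns, we may assume that $\mC$ has full rank $c\ge1$. Let $\mQ$
be an orthonormal basis for its range, so that $\mE=\mA-\mQ\mQ^*\mA$ and $\mQ^*\mE=\mtx{0}$.
Our upper bounds never use that the columns of $\mC$ come from $\mA$.

Let $\mD$ be a nonnegative diagonal matrix supported on a set $I$ of rows, and put
$\mG=\mQ^*\mD\mQ$. If $\mG$ is invertible, the weighted least squares approximation is
\begin{equation}\label{eq:wls}
\hA=\mQ\mG^{-1}\mQ^*\mD\mA=\mC\mU\mR,\qquad \mR=\mA(I,:),\quad
\mU=\bigl(\mD(I,I)^{1/2}\mC(I,:)\bigr)^{\dagger}\mD(I,I)^{1/2}.
\end{equation}
(If $\mG$ is singular, we set $\hA=\mtx{0}$.) With $\mN=\mG^{-1}\mQ^*\mD\mE$, we have
\begin{equation}\label{eq:pyth}
\mA-\hA=\mE-\mQ\mN,\qquad (\mA-\hA)^*(\mA-\hA)=\mE^*\mE+\mN^*\mN .
\end{equation}

\subsection{Tail bounds}

Besides Hoeffding's inequality, we use the following results from
\cite[Theorems 5.1.1 and 7.3.1]{Tropp}. Let $\mS$ be a sum of independent positive
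semidefinite $d\times d$ matrices of norm at most $b$, and let $\mW=\EE\mS$. Then
\begin{equation}\label{eq:chernoff}
\PP\{\lambda_{\min}(\mS)\le\lambda_{\min}(\mW)/2\}\le d\,e^{-\lambda_{\min}(\mW)/(8b)}.
\end{equation}
For $\beta>0$, split $\beta\mI$ into deterministic summands of norm at most $b$, and apply
(\ref{eq:chernoff}) to $(\mW+\beta\mI)^{-1/2}(\mS+\beta\mI)(\mW+\beta\mI)^{-1/2}$. This gives
\begin{equation}\label{eq:dominate}
\PP\{\mW\preceq2\mS+\beta\mI\}\ge1-d\,e^{-\beta/(8b)}.
\end{equation}
A sum $S$ of independent scalars in $[0,b]$ with $\EE S\le\mu$ satisfies
\begin{equation}\label{eq:upper}
\PP\{S\ge8\mu\}\le(e/8)^{8\mu/b}\le e^{-8\mu/b}.
\end{equation}
Finally, let $\mS_j$ be independent matrices with mean zero and norm at most $b$. Suppose
$\sum\EE\mS_j\mS_j^*\preceq\mV_1$ and $\sum\EE\mS_j^*\mS_j\preceq\mV_2$, and set
$v=\max(\|\mV_1\|,\|\mV_2\|)$. For $t\ge\sqrt v+b/3$,
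\begin{equation}\label{eq:bernstein}
\PP\Bigl\{\Bigl\|\sum_j\mS_j\Bigr\|\ge t\Bigr\}\le
\frac{4(\tr\mV_1+\tr\mV_2)}{v}\exp\Bigl(\frac{-t^2}{2v+2bt/3}\Bigr).
\end{equation}

\subsection{Leverage score sampling}

Draw $\ell$ row indices independently with probabilities $p_i=\|\vq_i\|^2/c$, and let
$\mD(i,i)$ be the number of times that $i$ was drawn, divided by $\ell p_i$. The next lemma is
standard \cite{DMM}.

\begin{lemma}\label{lem:lev}
Let $\ell\ge8c\log(16c)$, and fix a matrix $\mZ$ with $n$ rows. With probability at least
$7/8$, the matrix $\mG$ is invertible and
$\|\mN\mZ\|_F^2\le(64c/\ell)\|\mE\mZ\|_F^2$.
\end{lemma}

\begin{proof}
By (\ref{eq:chernoff}) with $b=c/\ell$, we have $\mG\succeq\mI/2$ except with probability
$1/16$. The matrix $\mQ^*\mD\mE\mZ$ is a sum of $\ell$ independent terms of mean zero, so
$\EE\|\mQ^*\mD\mE\mZ\|_F^2\le(c/\ell)\|\mE\mZ\|_F^2$. Now apply Markov's inequality with
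failure probability $1/16$.
\end{proof}

With $\mZ=\mI$, the lemma and (\ref{eq:pyth}) show that one round of $O(c^2)$ rows gives
$\|\mA-\hA\|^2\le\|\mE\|^2+\|\mE\|_F^2/c$ with probability $7/8$.

\section{Sampling a product with an unknown factor}\label{sec:product}

In view of (\ref{eq:pyth}), we need weights for which $\|\mQ^*\mD\mE\|$ is small. More
generally, let $\mX$ be a known $m\times d$ matrix with orthonormal columns. We seek a sparse
$\mD$ with $\mX^*\mD\mY\approx\mX^*\mY$, where $\mY$ is unknown. For now we assume that reading
row $i$ reveals a fixed \textit{score} $s_i\ge0$, which plays the role of $\|\vy_i\|$, and we
set $f=\sum_{i=1}^m s_i^2$. The algorithm does not know $f$. Rows with $\vx_i=\vct{0}$ are
never drawn and do not affect the product, so we omit them from all other sums.

Leverage scores give each of the $d$ directions an equal share of the sample. This fails when
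the mass of $\mY$ sits on the rows that determine a few of the directions. We cannot find
those rows, since most are never read. However, we can find the \textit{directions}. They are
the leading eigenvectors of a $d\times d$ variance matrix, and a trace bound shows that at
least half of all directions are harmless. We give the other half a fresh budget, and repeat.
Rare rows with very large scores are dropped, and the same $d\times d$ matrix controls the
resulting bias.

To be precise, fix a threshold $\kappa\ge0$. For $\pi\ge0$ define
\begin{equation}
\omega_i(\pi)=\min\Bigl\{1,\frac{s_i^2}{\kappa\pi}\Bigr\},
\end{equation}
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. If row $i$ is drawn $\pi_i$ times in
expectation, we call it \textit{light} when $s_i^2\le\kappa\pi_i$, and \textit{heavy}
otherwise. The goal is to choose the $\pi_i$ so that
\begin{equation}\label{eq:W}
\mW=\sum_i\omega_i(\pi_i)\,\vx_i\vx_i^*
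\end{equation}
has small norm. Algorithm \ref{alg:weights} does this. Using a pilot sample to allocate a
second sample goes back to Neyman \cite{Neyman}. Medians of means and truncation are standard
tools for heavy tails \cite{LM,Minsker}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{Row weights in two rounds\label{alg:weights}}
\Input{An $m\times d$ orthonormal matrix $\mX$, a number $\rho\ge d$, and an integer $L\ge1$.}
\Output{A nonnegative diagonal matrix $\mD$, supported on rows that were read.}
Set $T=\lfloor\log_2d\rfloor+1$, $g=\lceil10^4T\rho\rceil$, $r=Lg$, $\beta=8d/g$, and
$p_i=\|\vx_i\|^2/d$\;
\textit{Round 1.} Read $8L$ batches of $g$ rows, and batches $I_1,\dots,I_T$ of $r$ rows,
with all indices drawn independently from $p$ (repetitions are kept)\;
Let $\hat f$ be a median of the means of $s_i^2/p_i$ over the first $8L$ batches.
Set $\kappa=\hat f/(\beta r)$ and $\mP_1=\mI$\;
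\For{$t=1,\dots,T$}{
Set $d_t=\rank\mP_t$ and $\pi_i^{(t)}=r\|\mP_t\vx_i\|^2/d_t$ for all $i$\;
Form $\hW_t=\sum_{i\in I_t}\omega_i(\pi_i^{(t)})\,\mP_t\vx_i\vx_i^*\mP_t/(rp_i)$\;
Let $\mP_{t+1}$ be the orthogonal projection onto $\lfloor d_t/2\rfloor$ leading eigenvectors
of $\hW_t$ in the range of $\mP_t$\;}
\textit{Round 2.} Set $\pi_i=\sum_t\pi_i^{(t)}$. Read $rT$ rows, drawn independently with
probabilities $\pi_i/(rT)$\;
Set $\mD(i,i)=(\text{number of draws of $i$ in round 2})/\pi_i$ if $i$ is light, and
$\mD(i,i)=0$ otherwise\;
\end{algorithm}

The algorithm reads at most $(8+2T)r=O(\rho L\log^2(2d))$ rows. Observe that
$\sum_i\pi_i=rT$, that $\mP_{T+1}=\mtx{0}$, and that
\begin{equation}\label{eq:pi}
r\|\vx_i\|^2/d\le\pi_i\le rT\|\vx_i\|^2 .
\end{equation}
We next prove two lemmas. The first states that $\hat f$ accounts for all of $f$, apart from
rows of small total leverage. The second bounds $\mW$.

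\begin{lemma}\label{lem:scale}
There is a fixed set $\mathcal S$ of rows with $\sum_{i\in\mathcal S}\|\vx_i\|^2\le2\beta$
such that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:scale}
\frac12\sum_{i\notin\mathcal S}s_i^2\le\hat f\le4f .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=s_i^2/p_i$, where $i$ is drawn from $p$. Since $\EE Z\le f$, a batch mean exceeds $4f$
with probability at most $1/4$.

If $\PP\{Z>0\}\le16/g$, let $\mathcal S$ be the set where $Z>0$; the lower bound is then
trivial. Otherwise, by continuity, there is $z>0$ with $\EE\min(Z/z,1)=16/g$. Let $\mathcal S$
be the set where $Z>z$. In both cases $\mathcal S$ has probability at most $16/g$, so
$\sum_{i\in\mathcal S}\|\vx_i\|^2\le16d/g=2\beta$. In the second case, (\ref{eq:chernoff})
shows that the batch mean of $\min(Z,z)$ falls below half of its expectation with probability
at most $e^{-2}<1/4$. That expectation is at least $\sum_{i\notin\mathcal S}s_i^2$.

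By Hoeffding's inequality, each of the two bounds fails in half or more of the $8L$ batches
with probability at most $e^{-L}$.
\end{proof}

\begin{lemma}\label{lem:W}
With probability at least $1-5de^{-L}$ over round 1, we have $\hat f\le4f$ and
$\|\mW\|\le129\,T\beta$.
\end{lemma}

\begin{proof}
Condition on a value of $\hat f$ that satisfies (\ref{eq:scale}), and on the batches
$I_1,\dots,I_{t-1}$. Then $\hW_t$ is a sum of $r$ independent positive semidefinite matrices
of norm and trace at most $d/r$, and its mean is
\[
\mW_t=\sum_i\omega_i(\pi_i^{(t)})\,\mP_t\vx_i\vx_i^*\mP_t .
\]
Bound $\omega_i$ by $1$ on $\mathcal S$, and by $s_i^2/(\kappa\pi_i^{(t)})$ elsewhere. This
gives
\[
\tr\mW_t\le2\beta+\frac{d_t}{\kappa r}\sum_{i\notin\mathcal S}s_i^2\le2\beta+2\beta d_t
\le4\beta d_t .
\]
(If $\kappa=0$, the scores outside $\mathcal S$ vanish and contribute nothing.) Since
$\beta r/d=8L$, it follows from (\ref{eq:upper}), and from (\ref{eq:dominate}) on the range of
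$\mP_t$, that
\[
\tr\hW_t\le32\beta d_t\qquad\text{and}\qquad\mW_t\preceq2\hW_t+\beta\mI,
\]
except with probability $(1+d_t)e^{-L}$. Set $\mPi_t=\mP_t-\mP_{t+1}$. By the choice of
$\mP_{t+1}$,
\[
\|\mPi_t\hW_t\mPi_t\|\le\frac{\tr\hW_t}{\lfloor d_t/2\rfloor+1}\le64\beta,
\qquad\text{and so}\qquad\|\mPi_t\mW_t\mPi_t\|\le129\beta .
\]
The functions $\omega_i$ are nonincreasing and $\pi_i\ge\pi_i^{(t)}$, so
$\mPi_t\mW\mPi_t\preceq\mPi_t\mW_t\mPi_t$. Since $\sum_t\mPi_t=\mI$, we find
\[
\|\mW\|=\Bigl\|\sum_t\mW^{1/2}\mPi_t\mW^{1/2}\Bigr\|\le\sum_t\|\mPi_t\mW\mPi_t\|
\le129\,T\beta .
\]
The total probability of failure is at most $(2+T+2d)e^{-L}\le5de^{-L}$.
\end{proof}

\begin{proposition}\label{prop:product}
Fix $\nu\ge0$ and a matrix $\mY$ with $\|\vy_i\|^2\le s_i^2+\nu\|\vx_i\|^2$ for every $i$.
With probability at least $1-13de^{-L}$, the output of Algorithm \ref{alg:weights} satisfies
\begin{equation}\label{eq:product}
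\|\mX^*\mD\mY-\mX^*\mY\|^2\le\frac{f+d\nu+d\|\mY\|^2}{\rho}.
\end{equation}
\end{proposition}

\begin{proof}
Assume $\mY\ne\mtx{0}$, and condition on a first round for which Lemma \ref{lem:W} holds. The
mean of $\mX^*\mD\mY$ differs from $\mX^*\mY$ by the sum of $\vx_i\vy_i^*$ over the heavy
rows. These rows have $\omega_i(\pi_i)=1$, so the bias has norm at most
$\|\mW\|^{1/2}\|\mY\|$.

Each draw contributes $\vx_i\vy_i^*/\pi_i$ if $i$ is light, and zero otherwise. For a light
row, (\ref{eq:pi}) gives
\[
\|\vx_i\|^2/\pi_i\le d/r,\qquad\|\vy_i\|^2/\pi_i\le\kappa\,\omega_i(\pi_i)+\nu d/r .
\]
Set $v=(516\,Tf+d\nu+d\|\mY\|^2)/r$. Using $\kappa\beta=\hat f/r\le4f/r$, we bound the two
second moments by
\[
\sum_{i\ \rm light}\frac{\|\vy_i\|^2}{\pi_i}\vx_i\vx_i^*
\preceq\kappa\mW+\frac{\nu d}{r}\mI\preceq v\mI=:\mV_1,\qquad
\sum_{i\ \rm light}\frac{\|\vx_i\|^2}{\pi_i}\vy_i\vy_i^*
\preceq\frac dr\,\mY^*\mY=:\mV_2 .
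\]
Here $\|\mV_2\|\le v$ and $\tr\mV_2\le(d/r)(f+\nu d)\le dv$. Since $\kappa\le f/(2dL)$ and
$d/r\le1/L$, each contribution has squared norm at most $(d/r)(\kappa+\nu d/r)\le v/L$. After
centering, we may therefore apply (\ref{eq:bernstein}) with $b=2\sqrt{v/L}$ and
$t=3\sqrt{Lv}$. The fluctuation is at most $3\sqrt{Lv}$, except with probability $8de^{-L}$.
Adding the bias, we obtain
\[
\|\mX^*\mD\mY-\mX^*\mY\|^2\le18Lv+258\,T\beta\|\mY\|^2
\le\frac{10^4\,T}{g}\bigl(f+d\nu+d\|\mY\|^2\bigr),
\]
and (\ref{eq:product}) follows from the choice of $g$.
\end{proof}

\section{The two-round CUR algorithm}

We would like to apply Proposition \ref{prop:product} with $\mX=\mQ$ and $\mY=\mE$. The
difficulty is that reading a row of $\mA$ does not reveal the corresponding row of $\mE$,
which depends on the unknown matrix $\mQ^*\mA$. We can compute the residual of a preliminary
fit, but its spectral norm may be much larger than $\|\mE\|$. The remedy is to use preliminary
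fits only to define the scores. This works because the norm of one row of $\mE$ is attained in
one fixed direction, and a preliminary fit is accurate in any fixed direction.

\subsection{Scores from preliminary fits}

Let $\hA^{(1)},\dots,\hA^{(32L)}$ be independent approximations (\ref{eq:wls}), each computed
by leverage score sampling with $\lceil64c\log(16c)\rceil$ rows. Define
\begin{equation}\label{eq:scores}
s_i^2=2\cdot\operatorname*{median}_{1\le j\le32L}\ \|\mA(i,:)-\hA^{(j)}(i,:)\|^2 .
\end{equation}
Once the fits are known, $s_i$ can be computed from row $i$ of $\mA$.

\begin{lemma}\label{lem:scores}
With probability at least $1-e^{-L}$, we have $\sum_is_i^2\le16\|\mE\|_F^2$. Moreover, for
each fixed $i$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:rowbound}
\|\ve_i\|^2\le s_i^2+2\|\mE\|^2\|\vq_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, an event of probability at least $7/8$ occurs in more than three
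quarters of $32L$ independent trials, except with probability $e^{-L}$.

Call $j$ good if $\|\mA-\hA^{(j)}\|_F^2\le2\|\mE\|_F^2$. By Lemma \ref{lem:lev} with
$\mZ=\mI$, and (\ref{eq:pyth}), this has probability at least $7/8$. Suppose that more than
$24L$ indices are good. Then for every $i$, at least $8L$ good indices attain or exceed the
median in (\ref{eq:scores}), so
\[
s_i^2\le\frac{2}{8L}\sum_{j\ \rm good}\|\mA(i,:)-\hA^{(j)}(i,:)\|^2 .
\]
Summing over $i$ proves the first claim.

For the second, assume $\ve_i\ne\vct{0}$, and apply Lemma \ref{lem:lev} with $\mZ$ equal to
the unit vector $\vz=\ve_i/\|\ve_i\|$. With probability at least $7/8$, the $j$th fit has
$\|\mN\vz\|\le\|\mE\|$, and then
\[
\|\mA(i,:)-\hA^{(j)}(i,:)\|\ge|\ve_i^*\vz-\vq_i^*\mN\vz|\ge\|\ve_i\|-\|\vq_i\|\,\|\mE\| .
\]
If this holds for more than half of the fits, then
$\|\ve_i\|\le s_i/\sqrt2+\|\vq_i\|\,\|\mE\|$, which implies (\ref{eq:rowbound}).
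\end{proof}

\subsection{The error bound}

The complete procedure is Algorithm \ref{alg:cur}. The rows for the preliminary fits and those
for round 1 of Algorithm \ref{alg:weights} are all drawn from the leverage scores of $\mC$.
They can therefore be read together, in a single round.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{A CUR decomposition in two rounds\label{alg:cur}}
\Input{$\mC\in\mathbb{C}^{m\times c}$, access to rows of $\mA$, and parameters $\rho\ge c$,
$\eta\in(0,1)$.}
\Output{Matrices $\mU$ and $\mR$ such that $\mA\approx\mC\mU\mR$.}
Compute $\mQ$, and set $L=\lceil K\log(2\rho/\eta)\rceil$ for a large absolute constant $K$\;
Compute $32L$ preliminary fits, which define the scores (\ref{eq:scores})\;
Obtain $\mD$ from Algorithm \ref{alg:weights}, with input $\mQ$, $128\rho$, and $L$\;
Form $\mU$ and $\mR$ via (\ref{eq:wls})\;
\end{algorithm}

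\begin{theorem}\label{thm:main}
Let $\mA\in\mathbb{C}^{m\times n}$, let $\mC\in\mathbb{C}^{m\times c}$ have rank $c$, and set
$\mE=\mA-\mC\mC^{\dagger}\mA$. For $\rho\ge c$ and $0<\eta<1$, Algorithm \ref{alg:cur} reads
$O\bigl(\rho\log^2(2c)\log(2\rho/\eta)\bigr)$ rows of $\mA$ in two rounds. With probability at
least $1-\eta$,
\begin{equation}\label{eq:main}
\|\mA-\mC\mU\mR\|^2\le\|\mE\|^2+\frac{\|\mE\|_F^2+c\|\mE\|^2}{\rho}.
\end{equation}
\end{theorem}

\begin{proof}
The fits read $O(Lc\log(2c))$ rows, and Algorithm \ref{alg:weights} reads
$O(\rho L\log^2(2c))$ rows. It remains to prove (\ref{eq:main}). Write $\rho'=128\rho$.

Let $\mathcal B$ be the set of rows that violate (\ref{eq:rowbound}), and let
$\gamma=\sum_{i\in\mathcal B}\|\vq_i\|^2$. By Lemma \ref{lem:scores}, $\EE\gamma\le ce^{-L}$.
Hence $\gamma\le ce^{-L/2}\le c/\rho'$, except with probability $e^{-L/2}$. By (\ref{eq:pi}),
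round 2 draws a row of $\mathcal B$ with probability at most $rT\,\EE\gamma\le rTce^{-L}$.
Also, $f\le16\|\mE\|_F^2$ except with probability $e^{-L}$.

Let $\mE'$ be $\mE$ with the rows in $\mathcal B$ set to zero. Conditionally on the fits, the
scores and $\mE'$ are fixed, and we apply Proposition \ref{prop:product} twice. The choice
$\mY=\mE'$, $\nu=2\|\mE\|^2$ gives
\[
\|\mQ^*\mD\mE'-\mQ^*\mE'\|^2\le\bigl(16\|\mE\|_F^2+3c\|\mE\|^2\bigr)/\rho' .
\]
The choice $\mY=\sqrt\nu\,\mQ$, with any $\nu>0$ such that $c\nu\ge f$, gives
$\|\mG-\mI\|^2\le3c/\rho'\le1/4$. Thus $\|\mG^{-1}\|\le2$. All of these events hold together,
except with probability $e^{-L/2}+(rTc+26c+1)e^{-L}$. Since $rTc=O(L\rho^2T^2)$, this is at
most $\eta$ when $K$ is large enough.

No row of $\mathcal B$ was drawn in round 2, so $\mD\mE=\mD\mE'$. Moreover,
$\mQ^*\mE'=-\mQ^*(\mE-\mE')$ has squared norm at most $\gamma\|\mE\|^2\le c\|\mE\|^2/\rho'$.
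It follows that
\[
\|\mN\|^2\le4\|\mQ^*\mD\mE\|^2\le\frac{8\bigl(16\|\mE\|_F^2+4c\|\mE\|^2\bigr)}{\rho'}
\le\frac{\|\mE\|_F^2+c\|\mE\|^2}{\rho}.
\]
Inserting this into (\ref{eq:pyth}) proves (\ref{eq:main}).
\end{proof}

The choice $\rho=c/\varepsilon$ gives (\ref{eq:intro1}).

\subsection{Computational costs}

Forming $\mQ$ and each set of weights $\pi^{(t)}$ costs $O(mc^2)$ operations. Comparing one
row of $\mA$ with one fit costs $O(nc)$. Up to logarithmic factors, the total cost is
therefore $O(mc^2+n\rho c)$, and no step involves a full $m\times n$ matrix. For $\rho=O(c)$,
this is the cost $O((m+n)c^2)$ of the second stage of CUR-ID.

\section{Decompositions of prescribed rank}

Let $\hA$ be the output of Algorithm \ref{alg:cur}, and put $\mF=\mA-\hA$ and
$\delta=\|\mF\|$. We could truncate $\hA$ to rank $k$ directly. However, the usual
perturbation bound for the squared Frobenius error then contains a term of order
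$k\delta\sigma_{k+1}(\mA)$, which is only linear in $\delta$. We remove it by sampling the
residual $\mF$ again, restricted to the leading singular vectors of $\hA$.

Let $d$ be the number of singular values of $\hA$ that exceed $\theta=\sigma_{k+1}(\hA)/2$,
and write $\hA_d=\mX\mtx{\Sigma}\mV^*$ for the truncated SVD. Note that $d\le c$. Set
\[
\mM=\mX^*\mA\mV=\mtx{\Sigma}+\mX^*\mF\mV .
\]
Row $i$ of $\mF\mV$ can be computed from row $i$ of $\mA$. We run Algorithm \ref{alg:weights}
on $\mX$, with the scores $s_i=\|\mF(i,:)\mV\|$, and return
\begin{equation}\label{eq:rankk}
\tilde{\mA}=\mX\hM_k\mV^*,\qquad\text{where}\qquad\hM=\mtx{\Sigma}+\mX^*\mD\mF\mV .
\end{equation}
(If $d=0$, we return zero.) The columns of $\tilde{\mA}$ lie in the range of $\mC$, and its
rows lie in the row space of $\mR$. Hence $\tilde{\mA}=\mC\mU\mR$, where
$\mU=\mC^{\dagger}\tilde{\mA}\mR^{\dagger}$ has rank at most $k$.

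The analysis uses two deterministic lemmas. The first is close in spirit to the structural
result behind \cite[Theorem 4.16]{BCW}. We abbreviate $\sigma_j=\sigma_j(\mA)$.

\begin{lemma}\label{lem:compress}
We have $\|\mA-\mX\mM_k\mV^*\|_F^2\le\tau_k+68k\delta^2$.
\end{lemma}

\begin{proof}
Let $h$ be the number of indices $j\le k$ with $\sigma_j>2\delta$, so that
$\|\mA-\mA_h\|_F^2\le\tau_k+4k\delta^2$. For $j\le h$, let $\vu_j$ and $\vv_j$ be the singular
vectors of $\mA$, and put $\vu_j'=(\mI-\mX\mX^*)\vu_j$ and $\vv_j'=(\mI-\mV\mV^*)\vv_j$. Then
\[
\sigma_j\vu_j'=(\hA-\hA_d)\vv_j'+(\mI-\mX\mX^*)\mF\vv_j ,
\]
so $\sigma_j\|\vu_j'\|\le\theta\|\vv_j'\|+\delta$. The same holds with $\vu_j'$ and $\vv_j'$
exchanged. Since $\theta\le(\sigma_{k+1}+\delta)/2\le3\sigma_j/4$, both vectors have norm at
most $4\delta/\sigma_j$.

Set $\mB=\mX\mX^*\mA_h\mV\mV^*$. Then
$\|\mA_h-\mB\|_F^2\le\sum_{j\le h}\sigma_j^2(\|\vu_j'\|^2+\|\vv_j'\|^2)\le32k\delta^2$. For
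$j\le h$, the matrix $\mA-\mA_h$ annihilates $\vv_j$, and its adjoint annihilates $\vu_j$.
Hence
\[
|\langle\mA-\mA_h,\mA_h-\mB\rangle|
=\Bigl|\sum_{j\le h}\sigma_j(\vu_j')^*(\mA-\mA_h)\vv_j'\Bigr|\le16k\delta^2 .
\]
Expanding the square gives $\|\mA-\mB\|_F^2\le\tau_k+68k\delta^2$. Finally, every $d\times d$
matrix $\mZ$ satisfies
\begin{equation}\label{eq:split}
\|\mA-\mX\mZ\mV^*\|_F^2=\|\mA\|_F^2-\|\mM\|_F^2+\|\mM-\mZ\|_F^2 ,
\end{equation}
so $\mX\mM_k\mV^*$ is at least as accurate as $\mB$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Suppose that $\rho\ge d$ and that $\zeta=\|\hM-\mM\|$ satisfies $\zeta^2\le2d\delta^2/\rho$.
Then
\[
\|\mM-\hM_k\|_F^2\le\|\mM-\mM_k\|_F^2+84k\delta^2+23k\tau_k/\rho .
\]
\end{lemma}

\begin{proof}
Put $\mH=\hM_k-\mM_k$ and $S=\sum_{j=k+1}^{3k}\sigma_j$. Expanding the inequality
$\|\hM-\hM_k\|_F^2\le\|\hM-\mM_k\|_F^2$, we find
\[
\|\mM-\hM_k\|_F^2-\|\mM-\mM_k\|_F^2\le2\operatorname{Re}\langle\hM-\mM,\mH\rangle
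\le2\zeta\sum_{j\le2k}\sigma_j(\mH),
\]
because $\rank\mH\le2k$. Now write $\mH=(\hM-\mM)+(\mM-\mM_k)-(\hM-\hM_k)$. The sum of the
$2k$ largest singular values is a norm, and we have $\sigma_j(\mM)\le\sigma_j$ and
$\sigma_j(\hM)\le\sigma_j+\zeta$. Thus the right hand side is at most
$4\zeta S+8k\zeta^2\le4\zeta S+16k\delta^2$.

It remains to bound $4\zeta S$. We have $S\le2k\sigma_{k+1}$ and $S^2\le2k\tau_k$. If
$\sigma_{k+1}\le6\delta$, then $4\zeta S\le48\sqrt2\,k\delta^2\le68k\delta^2$. Otherwise,
every $j\le d$ has
\[
\sigma_j\ge\theta-\delta\ge(\sigma_{k+1}-3\delta)/2\ge\sigma_{k+1}/4,
\]
so $(d-k)\sigma_{k+1}^2\le16\tau_k$. Consequently
$dS^2\le kS^2+\max(d-k,0)\,4k^2\sigma_{k+1}^2\le66k^2\tau_k$, and
\[
4\zeta S\le46\,k\delta\sqrt{\tau_k/\rho}\le23k(\delta^2+\tau_k/\rho).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rank}
Let $\mA$, $\mC$, $\mE$ and $\eta$ be as in Theorem \ref{thm:main}, let $k\ge1$, and let
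$\rho\ge\max(c,k)$. Given $\mC$, one can read
$O\bigl(\rho\log^2(2c)\log(2\rho/\eta)\bigr)$ rows of $\mA$ in four rounds, and compute $\mR$
and a matrix $\mU$ of rank at most $k$ such that, with probability at least $1-\eta$,
\[
\|\mA-\mC\mU\mR\|_F^2\le\tau_k+500\,k\bigl(\|\mE\|^2+\tau_k/\rho\bigr).
\]
\end{theorem}

\begin{proof}
Since $\sigma_j(\mE)\le\sigma_j$, we have $\|\mE\|_F^2\le k\|\mE\|^2+\tau_k$. Theorem
\ref{thm:main}, with failure probability $\eta/2$, therefore gives
$\delta^2\le3\|\mE\|^2+\tau_k/\rho$. Condition on $\hA$, and compute (\ref{eq:rankk}) with
fresh samples, using the parameters $\rho$ and $L=\lceil\log(26c/\eta)\rceil$. Proposition
\ref{prop:product} applies with $\mY=\mF\mV$, $\nu=0$ and $f\le d\delta^2$. It gives the
hypothesis of Lemma \ref{lem:trunc}, except with probability $\eta/2$. By (\ref{eq:split}) and
the two lemmas,
\[
\|\mA-\tilde{\mA}\|_F^2\le\tau_k+152k\delta^2+23k\tau_k/\rho
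\le\tau_k+456k\|\mE\|^2+175k\tau_k/\rho .\qedhere
\]
\end{proof}

The choice $\rho=\max(c,500k/\varepsilon)$ gives (\ref{eq:intro2}). Known methods supply
columns for which the term with $\|\mE\|$ is small. We include the argument, which uses ridge
leverage scores as in \cite{CMM}. This first stage does inspect all of $\mA$.

\begin{corollary}
Let $\mA$ be real with $\tau_k>0$, and let $0<\varepsilon\le1$. There is a set $\mC$ of
$O(k/\varepsilon)$ columns of $\mA$ from which, by reading $\tilde O(k/\varepsilon)$ rows and
nothing else, one obtains with high probability a decomposition with $\rank\mU\le k$ and
$\|\mA-\mC\mU\mR\|_F^2\le(1+\varepsilon)\tau_k$.
\end{corollary}

\begin{proof}
By \cite[Section 4]{CNW}, for any real $\mZ$ and $t\ge1$ there is a nonnegative diagonal $\mD$
with $O(t)$ nonzeros such that
$\|\mZ^*\mD\mZ-\mZ^*\mZ\|\le(\|\mZ\|^2+\|\mZ\|_F^2/t)/4$. Take
$\lambda=\varepsilon\tau_k/(1000k)$, $\mZ=\mA^*(\mA\mA^*+\lambda\mI)^{-1/2}$ and
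$t=k+\tau_k/\lambda$. Then $\|\mZ\|\le1$ and $\|\mZ\|_F^2\le t$, so
$\mA\mA^*-\mA\mD\mA^*\preceq(\mA\mA^*+\lambda\mI)/2$. Let $\mC$ hold the columns in the
support of $\mD$. Every unit vector $\vz$ orthogonal to them has $\|\mA^*\vz\|^2\le\lambda$,
which means that $\|\mE\|^2\le\lambda$. Now apply Theorem \ref{thm:rank} with
$\rho=\max(c,1000k/\varepsilon)$.
\end{proof}

\section{Lower bounds}

In this section, an algorithm is given $\mC$, reads rows of $\mA$, and returns any matrix
$\hA$. It may be randomized, and $\hA$ need not be a CUR decomposition.

\subsection{The test matrices}

Let $k\ge1$ and $w\ge4$ be integers, let $h\ge2w$ be a prime, and let $g\in\{1,h\}$. Define a
matrix $\mS$ with $h$ columns, and with one row for each of the $h(h-1)$ invertible affine
maps of $\mathbb{Z}/h\mathbb{Z}$. That row is the indicator vector of the image of
$\{1,\dots,w\}$, divided by $\sqrt{w(h-1)}$. The affine maps act doubly transitively, so
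\[
\mS^*\mS=(1-b)\mI+b\,\vct{1}\vct{1}^*,\qquad b=\frac{w-1}{h-1}\le\frac12 .
\]
Thus $\mS$ has the squared singular value $w$, with a constant left singular vector, and $h-1$
squared singular values $1-b$. The projection of any column of $\mS$ onto the constants has
squared norm $w/h$.

The rows of $\mA$ form $c=kg$ groups of $h(h-1)$ rows, arranged in $k$ families of $g$ groups.
The first $c$ columns of $\mA$ form $\mC$. They are the indicator vectors of the groups,
scaled to have squared norm $b$. Each family has $h$ further columns. These equal $\mS$ on one
\textit{special} group, chosen uniformly at random from the family, and vanish elsewhere.
Finally, each of these $kh$ columns is multiplied by an independent random sign.

The nonzero squared singular values of $\mA$ are $w+b$, $1-b$ and $b$, with multiplicities
$k$, $k(h-1)$ and $k(g-1)$. Projection onto the range of $\mC$ takes the mean over each group.
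It follows that
\begin{equation}\label{eq:test}
\|\mE\|^2\le1,\qquad\|\mE\|_F^2\le kh,\qquad kh/2\le\tau_k\le kh,\qquad
\sigma_k\ge2\sigma_{k+1}.
\end{equation}
The matrix $\mA_k$ is the projection of $\mA$ onto the indicator vectors of the special
groups.

\begin{lemma}\label{lem:flip}
Fix the special groups and the random bits of the algorithm. Condition on the event that it
reads at most $kh/(2w)$ rows in special groups. Then $\|\mA-\hA\|^2\ge w/2$ with probability
at least $1/2$. If the output always has rank at most $k$, then also
$\|\mA-\hA\|_F^2\ge\tau_k+kw/4$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of columns outside $\mC$ that vanish on all rows read. A row in a
special group meets $w$ columns outside $\mC$, and other rows meet none, so
$|\Gamma|\ge kh/2$. Flipping the signs of the columns in $\Gamma$ changes nothing that the
algorithm sees. It is therefore an involution on the sign patterns in our event. It preserves
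$\hA$, and it negates $\mA(:,\Gamma)$ and $\mA_k(:,\Gamma)$.

Some family has at least $h/2$ columns in $\Gamma$, so $\|\mA(:,\Gamma)\|^2\ge w/2$. Also,
$\|\mA_k(:,\Gamma)\|_F^2\ge kw/2$. By the triangle inequality, at least one pattern in each
pair has $\|\mA-\hA\|^2\ge w/2$, and at least one has $\|\mA_k-\hA\|_F^2\ge kw/2$.

Put $\mZ=\mA-\mA_k$. By (\ref{eq:test}), $\mA_k$ is a best approximation of rank $k$ to
$\mA_k+2\mZ$. If $\rank\hA\le k$, this gives
$\|\mA_k-\hA\|_F^2+4\operatorname{Re}\langle\mA_k-\hA,\mZ\rangle\ge0$. Hence
\[
\|\mA-\hA\|_F^2-\tau_k=\|\mA_k-\hA\|_F^2+2\operatorname{Re}\langle\mA_k-\hA,\mZ\rangle
\ge\tfrac12\|\mA_k-\hA\|_F^2 .\qedhere
\]
\end{proof}

\subsection{One round of rows}

\begin{theorem}\label{thm:one}
Let $k\ge1$ and $w\ge4$ be integers, let $h\ge2w$ be prime, and put $c=kh$. There is a random
real matrix $\mA$, with at most $kh^3$ rows and $2c$ columns, whose first $c$ columns are a
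fixed matrix $\mC$, with the following property. For every algorithm that reads at most
$c^2/(8kw)$ rows in one round, with probability at least $3/8$,
\begin{equation}\label{eq:low1}
\|\mA-\hA\|^2\ge\frac w4\Bigl(\|\mE\|^2+\frac{\|\mE\|_F^2}{c}\Bigr).
\end{equation}
If the output always has rank at most $k$, then with probability at least $3/8$,
\begin{equation}\label{eq:low2}
\|\mA-\hA\|_F^2\ge\Bigl(1+\frac{w}{4h}\Bigr)\tau_k ,
\qquad\text{although}\qquad\|\mE\|^2\le\frac{2\tau_k}{kh}.
\end{equation}
\end{theorem}

\begin{proof}
Take $g=h$. The rows are chosen independently of the special groups, so each of them lies in a
special group with probability $1/h$. The expected number of such rows is at most $kh/(8w)$.
By Markov's inequality, the event in Lemma \ref{lem:flip} has probability at least $3/4$. Now
combine that lemma with (\ref{eq:test}).
\end{proof}

With $k=1$, the bound (\ref{eq:low1}) shows that a constant factor requires $\Omega(c^2)$ rows
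in one round. Lemma \ref{lem:lev} shows that this order is also sufficient. With $w$ a large
constant and $h$ of order $1/\varepsilon$, the bound (\ref{eq:low2}) shows that one round needs
$\Omega(k/\varepsilon^2)$ rows to reach the error $(1+O(\varepsilon))\tau_k$. For the same
matrices, Theorem \ref{thm:rank} needs $\tilde O(k/\varepsilon)$ rows.

\begin{remark}\label{rem:BCW}
In our notation, and after transposition, \cite[Section 1.1 and equation (2.10)]{BCW} states
that about $c$ rows drawn from the leverage scores of $\mQ$ give
\begin{equation}\label{eq:BCW}
\|\mA-\hA\|^2\le O(1)\bigl(\|\mE\|^2+\tau_c/c\bigr)
\end{equation}
for an arbitrary matrix $\mA$. Now $\tau_c\le\|\mE\|_F^2$, and the dimensions in Theorem
\ref{thm:one} are polynomial in $c$. Taking $k=1$ and $w=c/\operatorname{polylog}(c)$, we see
that (\ref{eq:BCW}) cannot hold in this generality, even if logarithmic factors are allowed in
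the constant and in the number of rows. We make no claim about the particular matrices to
which \cite{BCW} applies the bound. Since $\|\mE\|_F^2\le c\|\mE\|^2+\tau_c$, Theorem
\ref{thm:main} with $\rho=c$ does prove (\ref{eq:BCW}) for every $\mA$, using a second round.
\end{remark}

\subsection{Any number of rounds}

\begin{theorem}\label{thm:any}
For all integers $\ell\ge1$ and $w\ge4$, there is a random real matrix $\mA$ with a fixed
first column $\mC$ such that every algorithm that reads at most $\ell$ rows, in any number of
rounds, has
\[
\|\mA-\hA\|^2\ge\frac w4\|\mE\|^2+\frac{\|\mE\|_F^2}{16\ell}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take $k=g=1$, and let $h$ be a prime between $2w\ell$ and $4w\ell$. The event in Lemma
\ref{lem:flip} always occurs. By (\ref{eq:test}), the right hand side above is at most $w/2$.
\end{proof}

Thus the term $\|\mE\|_F^2/\rho$ in (\ref{eq:main}) is optimal up to logarithms, and it cannot
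be traded for a larger multiple of $\|\mE\|^2$. The term $c\|\mE\|^2/\rho$ is needed already
when $\mA$ has a single column outside $\mC$, by the lower bound of order $c/\varepsilon$ for
active regression in \cite{CP}.

\section{Conclusions}

This paper shows that any set of $c$ columns can be completed to a CUR decomposition whose
spectral error obeys the same bound as a Gaussian projection of the whole matrix, by reading
only rows. The number of rows exceeds the size of that projection by logarithmic factors. The
algorithm keeps the main feature of CUR-ID, which is that the rest of the matrix is never
inspected for the choice of rows. It adds one round of feedback, and this lowers the number of
rows needed for a constant factor from $\Theta(c^2)$ to $\tilde O(c)$. Two more rounds give a
decomposition of prescribed rank, which is nearly optimal in the Frobenius norm whenever the
columns have a small enough spectral residual.

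The constants in our analysis are large, and we have not tested the algorithms numerically. We
do not know how many of the logarithmic factors are necessary, or whether two rounds suffice
in Theorem \ref{thm:rank}.

\begin{thebibliography}{99}

\bibitem{BCW} A.~Bakshi, N.~Chepurko, and D.~P. Woodruff. Robust and sample optimal algorithms
for PSD low-rank approximation. In \textit{Proc. FOCS}, 2020. arXiv:1912.04177.

\bibitem{BW} C.~Boutsidis and D.~P. Woodruff. Optimal CUR matrix decompositions.
\textit{SIAM J. Comput.}, 46(2):543--589, 2017.

\bibitem{CP} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In
\textit{Proc. COLT}, 2019. arXiv:1711.10051.

\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation
via ridge leverage score sampling. In \textit{Proc. SODA}, 2017.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product
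in terms of stable rank. In \textit{Proc. ICALP}, 2016. arXiv:1507.02268.

\bibitem{CK} A.~Cortinovis and D.~Kressner. Adaptive randomized pivoting for column subset
selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.

\bibitem{DMM} P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Relative-error CUR matrix
decompositions. \textit{SIAM J. Matrix Anal. Appl.}, 30(2):844--881, 2008.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of
pseudoskeleton approximations. \textit{Linear Algebra Appl.}, 261:1--21, 1997.

\bibitem{LPP} L.~Lazzarino, K.~J. Pearce, and N.~Pritchard. Blind error estimation for CUR
approximation. arXiv:2609.23810, 2026.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed
distributions: a survey. \textit{Found. Comput. Math.}, 19:1145--1190, 2019.

\bibitem{Minsker} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with
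heavy-tailed entries. \textit{Ann. Statist.}, 46(6A):2871--2903, 2018.

\bibitem{Neyman} J.~Neyman. Contribution to the theory of sampling human populations.
\textit{J. Amer. Statist. Assoc.}, 33:101--116, 1938.

\bibitem{PN} T.~Park and Y.~Nakatsukasa. Accuracy and stability of CUR decompositions with
oversampling. \textit{SIAM J. Matrix Anal. Appl.}, 46, 2025.

\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities.
\textit{Found. Trends Mach. Learn.}, 8(1--2):1--230, 2015.

\bibitem{VM} S.~Voronin and P.-G. Martinsson. Efficient algorithms for CUR and interpolative
matrix decompositions. \textit{Adv. Comput. Math.}, 43:495--516, 2017. arXiv:1412.8447.

\end{thebibliography}

\end{document}
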